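# Computational limits of latency-free estimation in mixture cure models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2-step estimator of Musta, Patilea and Van Keilegom estimates the incidence by smoothing along one index, and it uses a latency model only to find that index. We ask whether this model can be dropped. We consider a logistic incidence with $\ell_1$-bounded coefficients and $p\to\infty$ independent bounded covariates with a known smooth density. Censoring depends on the covariates only through the index, with Lipschitz constant $p^\alpha$ for an arbitrary $\alpha>0$. Each subject is followed beyond a known cure threshold with probability at least $c$.

Without a latency model, consistent estimation is possible once $n\gg p^{1+4\alpha}$. Assuming that learning with errors is hard, we determine the limits of all polynomial-time estimators at polynomial sample sizes. Near a parameter with finitely many nonzero coefficients, consistency is attainable if the ratio of the largest to the smallest cure probability exceeds $1/c$, and unattainable if it is below $1/c$. Over a large enough parameter ball, the best worst-case coordinatewise error is exactly $\frac12\log(1/c)$. With an $\ell_1$-bounded Cox latency, any fixed accuracy is attainable in polynomial time.

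## 1. Introduction

Mixture cure models separate the probability of being susceptible to an event (incidence) from the survival of the susceptible subjects (latency). With sufficient follow-up the incidence is identified whatever the latency is, so one would like to estimate it without a latency model. Existing methods smooth over all covariates [2, 3] or estimate the conditional censoring distribution [4], which is difficult when there are many covariates.

Musta, Patilea and Van Keilegom [1] avoid multidimensional smoothing. They assume that survival and censoring times are independent given the incidence index, compute the Beran estimator along a preliminary estimate of this index, and project it on the logistic family. Their second step involves no latency model. Their preliminary estimator, the logistic/Cox maximum likelihood estimator, does. The natural improvement would be a first step that is latency-free as well.

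Here we show how far such an improvement can go when the number of covariates grows. An exhaustive search for the index always works. For polynomial-time methods there is a sharp threshold, governed by the probability $c$ of complete follow-up. Below it, even the sign of a covariate effect of fixed size can be out of reach. In the worst case no such method improves on bounds of Peterson's type [5], which ignore the index assumption. These lower bounds rest on the hardness of learning with errors (LWE) [10], a standard assumption in cryptography.

Robins and Ritov [6] showed that ignorable missingness may be of no use without smoothness. In our model there is enough smoothness, and the obstacle is computational. Statistical–computational gaps are known for Gaussian single-index models [7] and, closer to our subject, for data missing not at random [8, 9]. Those bounds concern restricted classes, such as statistical query algorithms. Hardness for all polynomial-time algorithms has been derived from lattice problems for periodic structures [12, 13, 14] and for halfspaces with Massart noise [15]. From that work we take the idea of turning an LWE sample into the hidden phase of a linear form.

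Two further ingredients are needed here. One is an explicit family of cure models that exhausts the Peterson-type bounds once the phase is hidden. The other is a reduction that draws a new frequency for each observation, in order to reproduce the non-periodic logistic link. We know of no earlier sharp threshold or exact minimax constant for polynomial-time estimation in cure models.

Section 2 gives the model, and Section 3 the estimators and the idea of the lower bound. The results are stated in Section 4 and illustrated in Section 5. The proofs are in the Appendix.

## 2. The mixture cure model with unspecified latency

Let $X=(1,X_1,\dots,X_p)^T$. Given $X$, the uncured status $B$, the event time $T_0$ of an uncured subject and the censoring time $C$ are independent. The survival time $T$ equals $T_0$ if $B=1$ and $\infty$ otherwise. We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=1_{\{T\le C\}}$. The incidence is
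$$
\mathbb P(B=1\mid X)=\phi(V),\qquad V=\gamma^TX,\qquad \phi(v)=\frac{e^v}{1+e^v},
$$
with $\gamma=(\gamma_0,\dots,\gamma_p)^T$. We write $\bar\phi=1-\phi$.

Fix known constants $c\in(0,1)$ and $R,\alpha,\tau_0>0$. The class $\mathcal M_p$ consists of the models satisfying the following conditions.

- **(M1)** $X_1,\dots,X_p$ are independent with a known even density $f\in C^\infty(\mathbb R)$, which is positive exactly on $(-1,1)$.
- **(M2)** $\gamma$ belongs to $\Gamma=\{\gamma:\|\gamma\|_1\le R\}$.
- **(M3)** $T_0\le\tau_0$. The latency $S_u(t|x)=\mathbb P(T_0>t\mid X=x)$ is otherwise arbitrary.
- **(M4)** $\mathbb P(C>t\mid X)=G(t|V)$, where $G(\tau_0|v)\ge c$ and $|G(t|v)-G(t|v')|\le M|v-v'|$ for all $t,v,v'$, with $M=p^\alpha$.

This is the model of [1] with latency covariate $Z=X$, under the condition $C\perp X\mid V$ proposed there to ensure $T\perp C\mid V$.

Let $D=1_{\{Y>\tau_0\}}$ indicate the plateau. Since $C>\tau_0$ implies $T_0\le C$,
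$$
c\,\bar\phi(V)\le\mathbb E[D|X]\le\bar\phi(V),\qquad e^V\,\mathbb E[D|X]\le\mathbb E[\Delta|X]\le\phi(V).\tag{1}
$$
These inequalities use neither the index structure nor the smoothness of the censoring.

We let $p\to\infty$, with $n$ bounded by some power of $p$. An estimator or test is *polynomial-time* if it is computed by randomized circuits of size polynomial in $p$. Its input is the data, given to polynomially many digits, together with the ordering of the follow-up times and $\tau_0$. This covers every ordinary polynomial-time algorithm. We describe our own procedures in exact arithmetic.

## 3. The estimation procedures

As in [1], we compare a candidate with product-limit estimators computed along its index. Having no preliminary estimator, we also check it along the indices of its competitors, in the manner of Yatracos [16].

A candidate is a pair $(\gamma',\beta')\in\Gamma^2$, where $\beta'$ is an optional latency index. Fix a bin width $h$. Two candidates define a partition of the covariate space according to:

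- the intervals $[jh,(j+1)h)$ that contain $\gamma'^Tx$, $\beta'^Tx$, $\gamma''^Tx$ and $\beta''^Tx$;
- the sign of $(\gamma'-\gamma'')^Tx$.

For a cell $A$, let $\hat\pi_A$ be the Kaplan–Meier estimator at $\tau_0$ based on the observations in $A$, or $0$ if there are none. Write $\mathbb P_n$ for the sample mean. Given a finite list $\mathcal C$ of candidates, $\hat\gamma$ is the first component of a minimizer over $\mathcal C$ of
$$
Q_n(\gamma',\beta')=\max_{(\gamma'',\beta'')\in\mathcal C}\sum_A\Big|\mathbb P_n\big[1_A(X)\{\hat\pi_A-\bar\phi(\gamma'^TX)\}\big]\Big|.
$$

We use three lists. The list $\mathcal C_1$ contains the pairs $(\gamma',0)$ with $\gamma'$ in a Euclidean $h$-net of $\Gamma$. It corresponds to exhaustive search.

The list $\mathcal C_2$ uses weighted average derivatives [17]. Fix $d\ge1$, $\delta\in(0,1/4)$ and a smooth density $\psi$ supported in $[-\delta,\delta]^d$. Fix also a finite set $\mathcal Z\subset[-1+2\delta,1-2\delta]^d$ that comes within sup-distance $3\delta$ of every point of $[-1,1]^d$. For a set $I$ of $d$ covariates and $z,z'\in\mathcal Z$, put
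$$
f_{I,z}(x)=\psi(x_I-z)\prod_{j\notin I}f(x_j),\qquad W=\int_0^1f_{I,z+t(z'-z)}\,dt,\qquad
\hat u=-\mathbb P_n\Big[\frac{D\,\nabla W(X)}{\prod_jf(X_j)}\Big].
$$
Then $\mathcal C_2$ contains the pairs $(\gamma',0)$, where $\gamma'$ is the Euclidean projection on $\Gamma$ of $(t_0,t_1\hat u/\|\hat u\|_2)$, with $0/0=0$. Here $t_0,t_1\in h\mathbb Z\cap[-R,R]$, and $I,z,z'$ take all possible values.

The third list is $\mathcal C_3=\Gamma_L^2$, where $\Gamma_L=\Gamma\cap(L^{-1}\mathbb Z)^{p+1}$ for a fixed integer $L$. The set $\Gamma_L$ has at most $(2p+3)^{LR}$ elements. Rounding toward zero moves any point of $\Gamma$ into $\Gamma_L$, by at most $1/L$ in the sup norm and $(R/L)^{1/2}$ in the Euclidean norm.

A last estimator relies on (1) alone. Put $\ell=\log(1/c)$. Retain $\gamma'\in\Gamma_L$ if
$$
\mathbb P_n\big[1_A(De^{\gamma'^TX}-\Delta)\big]\le L^{-1/4},\qquad
\mathbb P_n\big[1_A(\Delta-De^{\gamma'^TX+\ell})\big]\le L^{-1/4}\tag{2}
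$$
for all sets $A=\{\pm(\gamma'-\gamma'')^TX>\ell\}$ with $\gamma''\in\Gamma_L$. Let $\check\gamma$ be the coordinatewise midrange of the retained vectors, or $0$ if there are none.

### 3.1. Rationale behind the lower bound

The plateau probability $\mathbb E[D|X]$ is a function of $V$. If it has a visible trend, its average gradient reveals the index. By (1), censoring can cancel the trend only when the cure probability varies by a factor of at most $1/c$.

Suppose that the trend is cancelled. Let the time of early censoring move up and down the time axis as a rapidly oscillating function of $V$, and place the event time just before or just after it. Someone who knows $V$ sees this order, and the product-limit formula returns the right cure probability. Someone who does not know the phase sees events and censorings spread over the same interval, with the same distribution for both orders. Adding to $V$ many tiny effects with unknown signs makes finding the phase an instance of LWE.

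## 4. Asymptotic results

We start with the upper bounds, which need no hardness assumption. Define
$$
r_n=\Big(\frac{M^4p}{n}\Big)^{1/6},\qquad
\rho_d(\gamma)=\max_{|I|=d}\ \max_{z,z'\in[-1,1]^d}\frac{\mathbb P(B=0\mid X_I=z)}{\mathbb P(B=0\mid X_I=z')}.
$$

**Theorem 1.** *Assume (M1)–(M4) and $r_n\to0$. The following bounds hold uniformly over the models concerned.*

*(i) Some estimator satisfies $\|\hat\gamma-\gamma\|_2=O_P(r_n)$ on $\mathcal M_p$.*

*(ii) For fixed $d$ and $\rho_0>1/c$, a polynomial-time estimator satisfies the same bound on the models with $\rho_d(\gamma)\ge\rho_0$.*

*(iii) For each $\delta>0$, a polynomial-time estimator satisfies $\|\hat\gamma-\gamma\|_2\le\delta+o_P(1)$ on the Cox models, in which $S_u(t|x)=\exp\{-\Lambda_0(t)e^{\beta^Tx}\}$ for $t<\tau_0$, with unknown $\Lambda_0$ and $\beta\in\Gamma$.*

*(iv) For each $\delta>0$, a polynomial-time estimator satisfies $\|\check\gamma-\gamma\|_\infty\le\frac12\log(1/c)+\delta+o_P(1)$ on $\mathcal M_p$.*

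The rate $r_n$ has not been optimized. For the lower bounds we need the following assumption.

- **(LWE)** There are polynomially bounded integers $q=q(k)$ with $q/k\to\infty$, and symmetric integer random variables $\xi=\xi(k)$ with $\xi/q\to0$ in probability, with the following property. Let $s$ be uniform on $\{-1,1\}^k$. Given $s$, draw polynomially many independent pairs $(A,b)$, where $A$ is uniform on $\mathbb Z_q^k$ and $b=s^TA+\xi\bmod q$, with independent noise. Then every family of polynomial-size circuits has advantage $o(1)$ in distinguishing these pairs from uniform ones.

This is LWE with a binary secret. It follows from the usual version with polynomial modulus [11], which in turn follows from the worst-case quantum hardness of lattice problems [10].

Fix $d$ and two vectors $\gamma^{(1)},\gamma^{(2)}\in\mathbb R^{d+1}$, padded with zeros when needed. For $x\in[-1,1]^d$ put $v_i(x)=\gamma^{(i)}_0+\sum_{j\le d}\gamma^{(i)}_jx_j$. Let $v_-$ and $v_+$ be the pointwise minimum and maximum of $v_1,v_2$, and define
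$$
c^*(\gamma^{(1)},\gamma^{(2)})=\frac{\min_x\phi(v_-(x))\,e^{-v_+(x)}}{\max_x\bar\phi(v_-(x))}.
$$
Our main result says that this is the follow-up probability needed to tell the two parameters apart in polynomial time.

**Theorem 2.** *Let $\gamma^{(1)}\ne\gamma^{(2)}$ have $\ell_1$ norms smaller than $R$.*

*(i) Assume (LWE) and $c<c^*$. There are models $P_s^{(1)},P_s^{(2)}\in\mathcal M_p$, indexed by sign vectors $s$, whose coefficients tend to $\gamma^{(1)}$ and $\gamma^{(2)}$ in $\ell_1$, uniformly in $s$, with the following property. If $s$ is drawn uniformly, the two error probabilities of any polynomial-time test between them, at any polynomial sample size, have sum tending to $1$.*

*(ii) Assume $c>c^*$ and $r_n\to0$. For some $\delta>0$, a polynomial-time test of $\|\gamma-\gamma^{(1)}\|_1\le\delta$ against $\|\gamma-\gamma^{(2)}\|_1\le\delta$ has error probabilities tending to $0$, uniformly over $\mathcal M_p$.*

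**Corollary 3.** *Assume (M1)–(M4), (LWE) and $r_n\to0$.*

*(i) Let $\gamma^*\in\mathbb R^{d+1}$ with $\|\gamma^*\|_1<R$. If $\rho_d(\gamma^*)>1/c$, some polynomial-time estimator is uniformly consistent on an $\ell_1$-neighbourhood of $\gamma^*$ of fixed radius. If $\rho_d(\gamma^*)<1/c$, then on each such neighbourhood all polynomial-time estimators have limiting worst-case risk above a common positive constant.*

*(ii) If $R>\frac12\log(1/c)$, then*
$$
\inf_{\hat\gamma\ \text{polynomial-time}}\ \limsup_{p\to\infty}\ \sup_{\mathcal M_p}\mathbb E\|\hat\gamma-\gamma\|_\infty=\tfrac12\log(1/c),
$$
*whereas the infimum over all estimators is $0$.*

The boundary case $c=c^*$ is not covered. Some growth of $M$ is necessary for the lower bounds: if $M$ is bounded, inequality (4) below with the list $\Gamma_L\times\{0\}$ gives any fixed accuracy in polynomial time. There is no conflict with [1], where the dimension and the distribution are fixed.

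## 5. An example

Take $\gamma^{(1)}=(0,t)$ and $\gamma^{(2)}=(0,-t)$ with $0<t<R$. Then
$$
c^*=\frac{\phi(-t)e^{-t}}{\bar\phi(-t)}=e^{-2t}.
$$
For $t=1$, the cure probability falls from $73\%$ to $27\%$ along $X_1$ in one model and rises from $27\%$ to $73\%$ in the other. If $c=0.1$, then under (LWE) no polynomial-time method can tell which is the case. This happens although the direction of the index is known up to $o(1)$.

In this example the construction in the Appendix works with the constants $a=0.09$ and $g=0.26$. Both $T_0$ and $C$ then depend on $X$ only through $V$, in an infinitely differentiable way. The data cannot be distinguished in polynomial time from a sample in which $(Y,\Delta)$ is independent of $X$. Such a sample follows a logistic/Cox model without covariate effects, so no polynomial-time goodness-of-fit test would warn against the Cox model.

## Appendix A. Proofs

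Below, $K$ denotes constants that do not depend on $n$, $p$ or the model.

### Proof of Theorem 1

*Step 1.* For a law $H$ of $(Y,\Delta)$ with subdistributions $H_0,H_1$, let
$$
\Psi(H)=\prod_{t\le\tau_0}\Big(1-\frac{H_1(dt)}{H([t,\infty))}\Big),\qquad
\|H-H'\|=\max_{l=0,1}\sup_t\big|(H_l-H_l')([0,t])\big|.
$$
If $H((\tau_0,\infty))\ge c_0:=c\bar\phi(R)$, then for every $H'$,
$$
|\Psi(H)-\Psi(H')|\le K\|H-H'\|.\tag{3}
$$
This is trivial when $\|H-H'\|>c_0/4$. Otherwise both denominators are at least $c_0/2$, and integration by parts shows that the cumulative hazards differ by at most $K\|H-H'\|$ on $[0,\tau_0]$. The Duhamel equation [19] expresses $\Psi(H)-\Psi(H')$ as the integral, against this difference, of a product of two monotone $[0,1]$-valued functions. Another integration by parts gives (3).

Let $H_A$ be the law of $(Y,\Delta)$ given $X\in A$. Replace $G(\cdot|V)$ by $G(\cdot|v)$ for a fixed $v$. This changes $H_A$ by at most $KM\,\mathbb E[|V-v|\mid A]$. It also makes censoring independent within $A$, so that $\Psi$ becomes $\mathbb P(B=0|A)$. Hence
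$$
|\Psi(H_A)-\mathbb P(B=0|A)|\le KM\,\mathbb E[|V-v|\mid A].
$$

In a Cox model we may instead freeze the survival function of $T$ (compare [18]). This function is $1$-Lipschitz in each of $V$ and $\beta^TX$, uniformly in $t$ and $\Lambda_0$. The right-hand side can then be replaced by $K\,\mathbb E[|V-v|+|\beta^TX-w|\mid A]$, for any $v,w$.

*Step 2.* Consider the events $\{X\in A,Y\le t,\Delta=l\}$, where $t\le\infty$ and $A$ is an intersection of at most eleven half-spaces. They form a class of VC dimension $O(p)$. The supremum $\epsilon_n$ of $|\mathbb P_n-\mathbb P|$ over this class is therefore $O_P(\sqrt{p/n})$, uniformly in $\mathbb P$ [20].

Let $Q$ be $Q_n$ with $\mathbb P_n,\hat\pi_A$ replaced by $\mathbb P,\Psi(H_A)$. For each cell, (3) gives
$$
|\mathbb P_n(A)\hat\pi_A-\mathbb P(A)\Psi(H_A)|\le K\epsilon_n.
$$
Moreover, $\bar\phi(\gamma'^Tx)$ is a mixture of indicators of half-spaces. Thus $|Q_n-Q|\le KJ\epsilon_n$, where $J$ bounds the number of cells. This also holds for a random list.

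Let $(\gamma^\circ,\beta^\circ)$ be any candidate and $(\hat\gamma,\hat\beta)$ the minimizer. On each cell of their joint partition, $\bar\phi(\hat\gamma^Tx)-\bar\phi(\gamma^{\circ T}x)$ has constant sign. Integrating over a new $X$, we obtain
$$
\mathbb E_X|\bar\phi(\hat\gamma^TX)-\bar\phi(\gamma^{\circ T}X)|\le Q(\hat\gamma,\hat\beta)+Q(\gamma^\circ,\beta^\circ)\le2Q(\gamma^\circ,\beta^\circ)+KJ\epsilon_n.
$$
The left-hand side is at least $\|\hat\gamma-\gamma^\circ\|_2/K$. Indeed, $\phi'$ is bounded below on $[-R,R]$. Also $\mathbb E|w^TX|\ge\|w\|_2/K$ by Hölder's inequality, since $\mathbb E(w^TX)^2\ge\|w\|_2^2/K$ and $\mathbb E(w^TX)^4\le K\|w\|_2^4$.

To bound $Q(\gamma^\circ,\beta^\circ)$, apply Step 1 in each cell, taking for $v,w$ the left endpoints of the bins of $\gamma^{\circ T}x$ and $\beta^{\circ T}x$. Summing over the cells yields
$$
\|\hat\gamma-\gamma\|_2\le K\big\{M(h+\|\gamma^\circ-\gamma\|_2)+J\epsilon_n\big\}.\tag{4}
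$$
In a Cox model it yields
$$
\|\hat\gamma-\gamma\|_2\le K\big\{h+\|\gamma^\circ-\gamma\|_2+\|\beta^\circ-\beta\|_2+J\epsilon_n\big\}.\tag{5}
$$

For $\mathcal C_1$ we have $J=O(h^{-2})$, and (4) with $h=M^{-1/3}(p/n)^{1/6}$ proves (i). For $\mathcal C_3$, (5) with $h=L^{-1/2}$ and a large fixed $L$ proves (iii).

*Step 3.* We use $\mathcal C_2$ with the same $h$ as for (i). This list has polynomial size. Put
$$
a_I(z)=\int\mathbb E[D|X=x]\,f_{I,z}(x)\,dx.
$$
As $\mathbb E[D|X=x]$ is a Lipschitz function of $\gamma^Tx$, integration by parts gives $\mathbb E\hat u=\int W(x)\nabla_x\mathbb E[D|X=x]\,dx$. This vector is a multiple of $(\gamma_1,\dots,\gamma_p)$ and satisfies
$$
(z'-z)^T(\mathbb E\hat u)_I=a_I(z')-a_I(z).
$$

Each coordinate of $\hat u$ has variance $O(1/n)$. To see this, note that $f$ is bounded below on $[-1+\delta,1-\delta]$, and that $\int f'^2/f<\infty$ because $f'^2\le2f\sup|f''|$. Suppose now that
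$$
|a_I(z')-a_I(z)|\ge\delta\quad\text{for some }I\text{ and some }z,z'\in\mathcal Z.\tag{6}
$$
The corresponding $\|\mathbb E\hat u\|_2$ is then bounded away from zero. Hence some candidate lies within $2h+O_P(\sqrt{p/n})$ of $\gamma$, and (4) gives the rate $r_n$, uniformly over the models satisfying (6).

The function $z\mapsto\mathbb P(B=0|X_I=z)$ is $R$-Lipschitz in the sup norm and is at least $\bar\phi(R)$. If $\rho_d(\gamma)\ge\rho_0$, it follows from (1) that some $a_I$ varies over $\mathcal Z$ by at least $(c\rho_0-1)\bar\phi(R)-8R\delta$. For small $\delta$ this implies (6), which proves (ii).

*Step 4.* By (1), the population versions of the left-hand sides of (2) are nonpositive at $\gamma'=\gamma$. They are at most $KL^{-1/2}$ at the rounded value of $\gamma$. By Hoeffding's inequality, the polynomially many sample means in (2) converge uniformly. For large fixed $L$, the rounded value is thus retained with probability tending to one.

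Let $\gamma',\gamma''$ be retained, and put $w=\gamma'-\gamma''$ and $A=\{w^TX>\ell\}$. Add the first inequality of (2) for $\gamma'$ to the second for $\gamma''$. With probability tending to one, for all such pairs,
$$
3L^{-1/4}\ge\mathbb E\big[1_AD(e^{\gamma'^TX}-e^{\gamma''^TX+\ell})\big]\ge c_0e^{-R}\,\mathbb E(w^TX-\ell)_+.
$$
Exchanging the two vectors and applying Jensen's inequality given $X_j$, we get
$$
\mathbb E(|w_0+w_jX_j|-\ell)_+\le KL^{-1/4}.
$$
Since $|w_j|\le2R$ and $X_j$ has support $[-1,1]$, this forces $|w_0|+|w_j|\le\ell+\delta$ when $L$ is large. Therefore $\|\check\gamma-\gamma\|_\infty\le(\ell+\delta)/2+1/L$, which proves (iv). ∎

### Proof of Theorem 2

Steps 1–5 prove (i), and Step 6 proves (ii).

*Step 1. A family of models indexed by a phase.* Since $c<c^*$, we can choose a constant $a$, and then a polynomial $g$, such that on $[-1,1]^d$,
$$
c\,\bar\phi(v_-(x))<a,\qquad a\,e^{v_+(x)}<g(x)<\phi(v_-(x)).
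$$
Fix $i\in\{1,2\}$, and write $v=v_i(x)+u$ and $y=a/\bar\phi(v)$. For some $u_0>0$,
$$
c<y<g(x)/\phi(v)<1\qquad\text{for all }x\in[-1,1]^d,\ |u|\le u_0.\tag{7}
$$

Let $N\ge4$, and represent the circle $\mathbb T=\mathbb R/\mathbb Z$ by $[-\frac12,\frac12]$. For $j=1,\dots,N$, let $\omega_j$ be the indicator of $\{\theta:j-1\le2N|\theta|<j\}$ convolved with a smooth density supported in $[-\frac1{8N},\frac1{8N}]$. These functions sum to one and have integral $1/N$. Each equals one on some arc, and $\omega_j\omega_{j'}=0$ when $|j-j'|\ge2$.

Rescale time so that $\tau_0=N+1$. At phase $\theta$, let
$$
\mathbb P(C=j)=(1-y)\omega_j(\theta)\quad(1\le j\le N),\qquad\mathbb P(C=N+2)=y.
$$
The possible event times are
$$
t_1=t_2=t_3=\tfrac12,\qquad t_j=j-\tfrac32\quad(4\le j\le N),\qquad t_{N+1}=t_{N+2}=t_{N+3}=N+\tfrac12.
$$
If $\omega_j(\theta)>0$, every censoring time before $\tau_0$ that is possible at phase $\theta$ lies strictly between $t_j$ and $t_{j+3}$. Writing $[t]$ for the unit mass at $t$, define
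$$
\nu^-_\theta=\sum_{j=1}^N\omega_j(\theta)[t_j]+\frac3{Ny}[N+\tfrac12],\qquad
\nu^+_\theta=\frac1y\sum_{j=1}^N\omega_j(\theta)[t_{j+3}]+\frac3N[\tfrac12].
$$
Their total masses are $1+3/(Ny)$ and $1/y+3/N$.

Put $\mu=Ng(x)/\{(N+3)\phi(v)\}$. By (7), we can fix $N$, the same for both values of $i$, so large that
$$
1+\frac3{Ny}<\frac1\mu<\frac1y+\frac3N
$$
for all $x,u$. There is then a smooth function $\chi=\chi(x,u)\in(0,1)$ for which
$$
F_\theta=\mu\{\chi\nu^-_\theta+(1-\chi)\nu^+_\theta\}
$$
is a probability measure. We take it as the law of $T_0$.

An event is observed with probability $1$ if it precedes the early censoring times, and with probability $y$ if it follows them. After this thinning and averaging over $\theta$, both $\nu_\theta^-$ and $\nu_\theta^+$ become $N^{-1}\sum_{j=1}^{N+3}[t_j]$. The probability of an observed censoring at $j$ is $\omega_j(\theta)$ times a factor free of $j$ and $\theta$. Hence the phase average $\bar H(\cdot|x)$ of the law of $(Y,\Delta)$ consists of:

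- the event subdistribution $g(x)(N+3)^{-1}\sum_{j=1}^{N+3}[t_j]$;
- mass $\{1-g(x)-a\}/N$ for a censoring at each of $1,\dots,N$;
- mass $a$ for a censoring at $N+2$.

This law depends on neither $u$ nor $i$.

*Step 2. Making all outcomes possible.* Choose nonzero smooth functions $\tilde\omega_j\ge0$ supported in $\{\omega_j=1\}$. Let $Z_\theta(z)$ be the linear combination, with coefficients $z\in\mathbb R^{3N}$, of the signed measures
$$
\omega_j(\theta)\big([t_j]-[\tfrac12]\big),\qquad
\omega_j(\theta)\big([t_{j+3}]-[N+\tfrac12]\big),\qquad
\tilde\omega_j(\theta)\big([\tfrac12]-[N+\tfrac12]\big).
$$
Since $\chi$ stays away from $0$ and $1$, $F_\theta+Z_\theta(z)$ is a probability measure for small $z$.

For $\iota\ge0$, replace $\omega_j$ in the censoring law by $(1-\iota)\omega_j+\iota/N$. Give $T_0$ the law $F_\theta+Z_\theta(z)$ with probability $1-\iota$, and the uniform law on the event times otherwise. The averaged observed law is affine in $z$, and its plateau mass is still $a$.

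At $\iota=0$, the linear part of this map is onto the vectors that are indexed by the other outcomes and sum to zero. Indeed, the first two families produce all differences between event outcomes, because $t_4$ occurs in both. The $j$th member of the third family changes the mass of a censoring at $j$, and of no other censoring.

By compactness, the linear part remains onto for small $\iota$, for all $(x,u)$. Its Moore–Penrose inverse gives a smooth $z(x,u)=O(\iota)$ that restores the average $\bar H$. Fix a small $\iota>0$. The outcome $o=(Y,\Delta)$ now has a law $H$ that is smooth in $(x,u,\theta)$ and satisfies, for some $\eta>0$,
$$
H(o|x,u,\theta)\ge2\eta,\qquad\int_{\mathbb T}H(o|x,u,\theta)\,d\theta=\bar H(o|x).\tag{8}
$$
The censoring law still depends only on $(v,\theta)$.

*Step 3. The hard models.* Put
$$
k=\lfloor p^{\min(\alpha,1)/2}\rfloor,\qquad\varepsilon=k^{-5/4},\qquad\Omega=k^{3/2}.
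$$
Let $x$ denote the first $d$ covariates and $X'$ the next $k$. For $s\in\{-1,1\}^k$, the model $P^{(i)}_s$ has coefficients $\gamma=(\gamma^{(i)},\varepsilon s,0,\dots,0)$. Its latency and censoring are those of Step 2, with
$$
u=\varepsilon s^TX',\qquad v=V,\qquad\theta=\Omega V\bmod1.
$$
Both $|u|$ and $\|\gamma-\gamma^{(i)}\|_1$ are at most $k^{-1/4}$. The censoring law is a function of $V$, which we extend as a constant on either side of the range of $V$. Its Lipschitz constant is $O(\Omega)=o(p^\alpha)$, and $G(\tau_0|V)=y>c$. Thus $P_s^{(i)}\in\mathcal M_p$ for large $p$.

Let $\bar P$ be the law with the same covariates and outcome distribution $\bar H(\cdot|x)$. We call an error *negligible* if it is $O(k^{-r})$ for every $r$. We will build a random map that does not use $s$ and that, up to negligible errors in total variation, sends an LWE pair to $P_s^{(i)}$ and a uniform pair to $\bar P$.

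*Step 4. A phase at any high frequency.* Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$. Let $\kappa\ge0$ be the Fejér kernel with Fourier transform $(1-2|\cdot|)_+$. Poisson summation gives
$$
\sum_{j\in\mathbb Z}\kappa(j-t)\,\mathrm e(wj)=(1-2|w|)\,\mathrm e(wt),\qquad|w|\le\tfrac12.\tag{9}
$$

Let $|\sigma|\ge k^{1/4}/2$, and consider the following ideal experiment. Draw $X'$ from $f^{\otimes k}$. Independently for each coordinate $r$, draw an integer $j$ with probability $\kappa(j-q\sigma X'_r)$, and set $A_r=j\bmod q$.

By (9), the Fourier coefficient of $A_r$ at $l$, for $0<|l|\le q/2$, has modulus at most $|\hat f(\sigma l)|$. As $f$ is smooth and compactly supported, $A$ is negligibly far from uniform. Given a uniform $A$, we may therefore draw $X'$ from its conditional law in the ideal experiment, and work with the ideal joint law at negligible cost. We call this *drawing $X'$ at frequency $\sigma$*.

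If $b=s^TA+\xi\bmod q$, then (9) gives, for $|m|\le q/2$,
$$
\mathbb E[\mathrm e(mb/q)\mid X']=\lambda_m\,\mathrm e(m\sigma s^TX'),\qquad
\lambda_m=\Big(1-\frac{2|m|}q\Big)^k\,\mathbb E\,\mathrm e(m\xi/q).\tag{10}
$$
The real numbers $\lambda_m$ do not depend on $s$ or $\sigma$, and they tend to $1$ for fixed $m$. If instead $b$ is uniform and independent of $A$, the conditional expectation is zero for $m\ne0$.

*Step 5. Synthesis of the observed law.* Expand
$$
\frac{H(o|x,0,\theta)-\eta\bar H(o|x)}{1-\eta}=\sum_{m\in\mathbb Z}\hat H_m(o|x)\,\mathrm e(m\theta).
$$
By (8), the left-hand side is at least $\eta$, and $\hat H_0=\bar H$. For large $m_0$, the partial sum $H^*(o|x,\theta)$ over $|m|\le m_0$ is thus a probability distribution in $o$. Define the real remainder
$$
\begin{aligned}
E(o|x,u,\theta)&=H(o|x,u,\theta)-\eta\bar H(o|x)-(1-\eta)\sum_{|m|\le m_0}\lambda_m\hat H_m(o|x)\,\mathrm e(m\theta)\\
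&=\{H(o|x,u,\theta)-H(o|x,0,\theta)\}+(1-\eta)\sum_{m\ne0}\big(1-\lambda_m1_{\{|m|\le m_0\}}\big)\hat H_m(o|x)\,\mathrm e(m\theta).
\end{aligned}
$$

Let $0<\delta\le u_0$. Multiply the term in braces by a smooth cutoff in $u/\delta$, equal to one on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. The product is a smooth function of $(u/\delta,\theta)\in\mathbb T^2$. It and its derivatives of each fixed order are $O(\delta)$, and by (8) it has mean zero in $\theta$. Consequently, for $|u|\le\delta/4$,
$$
E(o|x,u,\theta)=\sum_{m\ne0}\sum_{l\in\mathbb Z}E_{ml}(o|x)\,\mathrm e(m\theta+lu/\delta),\qquad\sum_oE_{ml}(o|x)=0.\tag{11}
$$

Let $w_{ml}$ be the probability weights proportional to $m^{-2}(1+l^2)^{-1}$, $m\neq0$. The term in braces contributes $O(\delta)w_{ml}$ to $E_{ml}$. Since $\hat H_m=O(|m|^{-3})$, the other term contributes at most $K\{m_0^{-1}+\max_{|j|\le m_0}|1-\lambda_j|\}w_{ml}$. We can therefore fix $\delta$ and $m_0$ so that, for large $k$,
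$$
|E_{ml}|\le\eta^2w_{ml},\qquad\lambda_1\ge\tfrac12.\tag{12}
$$
The coefficients $E_{ml}$ also decay faster than any power, uniformly in $k$ and $x$. So the terms of (11) with $\max(|m|,|l|)>k$ have a negligible sum.

Given a pair $(A,b)$, draw all covariates other than $X'$ from $f$, and continue as follows.

- With probability $1-\eta$, draw $X'$ at frequency $\varepsilon\Omega=k^{1/4}$, and draw the outcome from $H^*(\cdot\,|x,\Omega v_i(x)+b/q)$.
- With probability $\eta w_{ml}$, where $\max(|m|,|l|)\le k$, draw $X'$ at frequency $\varepsilon(m\Omega+l/\delta)$, and give the outcome $o$ the probability
$$
\bar H(o|x)+\frac{\operatorname{Re}\{E_{ml}(o|x)\,\mathrm e(m\Omega v_i(x)+b/q)\}}{\eta\,w_{ml}\,\lambda_1}.
$$
- With the remaining probability, draw $X'$ from $f^{\otimes k}$ and the outcome from $\bar H(\cdot|x)$.

The second rule defines a probability distribution by (8), (11) and (12). Its frequency has modulus at least $k^{1/4}/2$ for large $k$.

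Under the ideal law, $X$ has the same distribution in every branch. The law of the outcome given $X$ is then the mixture of its laws in the branches. For an LWE pair, (10) shows that this mixture equals, up to a negligible error,
$$
(1-\eta)\sum_{|m|\le m_0}\lambda_m\hat H_m(o|x)\,\mathrm e(m\Omega V)+\eta\bar H(o|x)+E(o|x,u,\Omega V)=H(o|x,u,\Omega V).
$$
For a uniform pair all oscillating terms vanish, and the mixture is $\bar H(o|x)$. The map therefore has the required property.

It remains to implement the map. Each coordinate $X'_r$ is drawn from a density determined by the branch and $A_r$. The outcome is drawn from a distribution determined by the branch, $b$ and $x\in[-1,1]^d$. The discrete arguments take polynomially many values, and the Lipschitz constants in the continuous ones are polynomial in $k$. Tabulate these laws on polynomially fine grids, and append uniform random digits to the covariates. This gives a polynomial-size circuit with total variation error $o(1/n)$ per observation.

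Both $p$ and $n$ are polynomial in $k$. By (LWE), the rejection probabilities of a polynomial-time test under $P_s^{(i)}$, with uniform $s$, and under $\bar P$ differ by $o(1)$. Since $\bar P$ is the same for $i=1,2$, part (i) follows.

*Step 6. The converse.* Let $c>c^*$ and $I=\{1,\dots,d\}$, and take $\delta$ small. Define $g_I(z)$ like $a_I(z)$, with $\Delta$ in place of $D$. Sample means with the bounded weights $f_{I,z}/f^{\otimes p}$ give uniformly consistent estimators $\hat a(z)$ and $\hat g(z)$ for $z\in\mathcal Z$.

If $\hat a$ varies over $\mathcal Z$ by more than $2\delta$, compute $\hat\gamma$ from $\mathcal C_2$ and choose the nearer hypothesis. Under (6) this estimator is uniformly consistent. When (6) fails, this case has probability tending to zero.

Otherwise let $\hat a_0$ be any of the values $\hat a(z)$. By (1), outside an event of vanishing probability, the true $i$ satisfies
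$$
c\,\bar\phi(v_i(z))\le\hat a_0+K\delta,\qquad
\hat a_0e^{v_i(z)}-K\delta\le\hat g(z)\le\phi(v_i(z))+K\delta
$$
for all $z\in\mathcal Z$, where $K$ depends only on $R$. If both values of $i$ satisfied these inequalities, we would have
$$
c\max_x\bar\phi(v_-(x))\le\min_x\phi(v_-(x))e^{-v_+(x)}+O(\delta).
$$
For small $\delta$ this contradicts $c>c^*$. The test chooses the value of $i$ that satisfies the inequalities. ∎

### Proof of Corollary 3

Suppose that $c<c^*$ and that $\gamma^{(1)},\gamma^{(2)}$ differ by $2t$ in some coordinate. Clip the estimate of that coordinate to the interval between the two values, rescale it to $[0,1]$, and use it as a rejection probability. By Theorem 2(i), the two average absolute errors sum to at least $2t-o(1)$. The worst-case risk is thus at least $t-o(1)$.

For (i), note that $c^*$ is continuous and that $c^*(\gamma^*,\gamma^*)=1/\rho_d(\gamma^*)$. If $\rho_d(\gamma^*)<1/c$, apply the preceding bound to $\gamma^*$ and a small shift of its intercept. If $\rho_d(\gamma^*)>1/c$, use Theorem 1(ii) and the inequality $\rho_d(\gamma)\ge\rho_d(\gamma^*)e^{-2\|\gamma-\gamma^*\|_1}$, which holds because $\log\bar\phi$ is $1$-Lipschitz.

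For (ii), the pair in Section 5 gives the lower bound $t$ for every $t<\frac12\log(1/c)$. The upper bounds follow from Theorem 1(iv) and (i), since those estimators are bounded. ∎

## References

[1] Musta, E., Patilea, V. and Van Keilegom, I. (2022). A 2-step estimation procedure for semiparametric mixture cure models. arXiv:2207.08237.

[2] Musta, E., Patilea, V. and Van Keilegom, I. (2020). A presmoothing approach for estimation in semiparametric mixture cure models. arXiv:2008.05338.

[3] Patilea, V. and Van Keilegom, I. (2020). A general approach for cure models in survival analysis. *Ann. Statist.* 48.

[4] Burke, K. and Patilea, V. (2021). A likelihood-based approach for cure regression models. *TEST* 30.

[5] Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. *Proc. Natl. Acad. Sci. USA* 73.

[6] Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

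[7] Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.

[8] Diakonikolas, I., Kane, D. M. and Pittas, T. (2026). High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.

[9] Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

[10] Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56.

[11] Micciancio, D. (2018). On the hardness of learning with errors with binary secrets. *Theory Comput.* 14.

[12] Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC*.

[13] Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.

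[14] Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*.

[15] Diakonikolas, I., Kane, D. M., Manurangsi, P. and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*.

[16] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

[17] Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* 57.

[18] Zeng, D. (2004). Estimating marginal survival function by adjusting for dependent censoring using many covariates. *Ann. Statist.* 32.

[19] Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.* 18.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
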